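\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}

\title{A short proof of the $O(n\log n)$ bound for quadratic resource allocation with nested constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quadratic resource allocation with lower and upper bounds on the variables and on their prefix sums. Schoot Uiterkamp, Hurink, and Gerards showed that this problem can be solved sequentially in $O(n\log n)$ time, with double-ended priority queues as the only data structure. We give a short and self-contained proof of their result. The constraints are absorbed one at a time into the bounds on the variables, until these bounds enclose a single point. One transfer of resource between two variables shows that the optimal solution is never cut off. The proof uses no Karush-Kuhn-Tucker conditions, duality, value functions, or monotonicity theorem, and degenerate instances need no separate treatment.
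\end{abstract}

\section{Introduction}

\subsection{Resource allocation with nested constraints}

In a resource allocation problem, a given total has to be split among several activities at minimum cost. When the activities are consecutive time intervals, the amount used up to each moment is often restricted as well. For quadratic costs, this gives the quadratic resource allocation problem with nested constraints:
\begin{align}
\text{QRAP-NC:}\quad \min_{x\in\mathbb{R}^n}\ & \sum_{i\in\N}\frac{x_i^2}{2a_i}\nonumber\\
\text{s.t. } & L_j\le\sum_{i\in\N_j}x_i\le U_j,\quad j\in\N,\label{eq_nested}\\
& l_i\le x_i\le u_i,\quad i\in\N.\nonumber
\end{align}
Here $\N_j:=\{1,\ldots,j\}$, $\N:=\N_n$, $a\in\mathbb{R}^n_{>0}$, and $l,u,L,U\in\mathbb{R}^n$, where $L_n=U_n=R$ is the total amount of resource. A typical application is battery scheduling, in which~(\ref{eq_nested}) keeps the stored energy between zero and the capacity~\cite{Klauw,SHG}.

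We assume only that the instance is feasible, so that by compactness it has an optimal solution. Feasibility can be tested in $O(n)$ time by computing the intervals $I_0:=\{0\}$ and $I_j:=(I_{j-1}+[l_j,u_j])\cap[L_j,U_j]$ of attainable prefix sums. As usual, arithmetic operations and comparisons have unit cost.

\subsection{Background and contribution}

For upper nested constraints only, an $O(n\log n)$ time algorithm is due to Hochbaum and Hong~\cite{HH}. Vidal, Gribel, and Jaillet~\cite{VGJ} obtained this bound for QRAP-NC by a divide-and-conquer method that relies on linear-time median finding. Schoot Uiterkamp, Hurink, and Gerards~\cite{SHG} then proved the result that concerns us here: QRAP-NC can be solved in $O(n\log n)$ time by one forward pass, which reads the parameters in order and performs $O(n)$ double-ended priority queue operations, and one backward pass of linear time.

The literature offers two routes to such an algorithm:
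\begin{enumerate}
\item The route of~\cite{SHG} starts from a monotonicity theorem of~\cite{VGJ}, proved with the Karush-Kuhn-Tucker (KKT) conditions. It follows the breakpoints of a sequence of subproblems and finally determines which nested constraints are tight at the optimum.
\item The second route is dynamic programming over convex functions. Tseng and Luo~\cite{TL} treat nested infimal convolutions of piecewise linear functions, and Girard~\cite{Girard} applies such a recursion to storage problems with piecewise linear or quadratic costs, at a quadratic worst-case cost. Kolmogorov, Pock, and Rol\'inek~\cite{KPR}, extending Johnson~\cite{Johnson}, give an $O(n\log n)$ time algorithm for total variation problems with piecewise quadratic terms. The dual of QRAP-NC is of this type (see Section~\ref{sec_compare}).
\end{enumerate}

Our proof is based on the following observation. Suppose that the bounds on the variables have been tightened so far that they imply the first $j-1$ nested constraints. Then no nested constraint can obstruct a transfer, within these bounds, between \emph{any} two of the first $j$ variables: the earlier constraints hold automatically, and the remaining ones contain both variables. Such a transfer is all that is needed to absorb the $j$th constraint into the bounds as well.

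The contribution of this article is the proof. The resulting algorithm is a streamlined form of those in~\cite{SHG,KPR}, which both contain its backward recursion, and we store piecewise linear functions essentially as in~\cite[Section~4.2]{KPR}. The idea of replacing constraints on sums by bounds on variables appears in~\cite{Hochbaum,VJM,VGJ,SHG}, and transfers between two variables are a standard tool~\cite{Groenevelt,VGJ}. The only result that we use without proof is that a min-max heap with at most $m$ elements supports insertion, and finding and removing an element with smallest or largest key, in $O(\log m)$ time~\cite{Atkinson}.

Section~\ref{sec_single} collects three facts on a single variable. Section~\ref{sec_initial} presents the tightening procedure and proves it correct, and Section~\ref{sec_fast} implements it in $O(n\log n)$ time. Section~\ref{sec_compare} compares the proof with the two routes above, and Section~\ref{sec_concl} concludes.

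\section{Three facts on a single variable}
\label{sec_single}

Given bounds $\bar l_i\le\bar u_i$ and a number $\delta\in\mathbb{R}$, let
\[
x_i[\delta]:=\min\bigl(\max(a_i\delta,\bar l_i),\bar u_i\bigr)
\]
be the point of $[\bar l_i,\bar u_i]$ closest to $a_i\delta$. This function of $\delta$ is continuous and non-decreasing. It equals $\bar l_i$ for $\delta\le\bar l_i/a_i$ and $\bar u_i$ for $\delta\ge\bar u_i/a_i$. The following facts are immediate from the definition, where $t^+:=\max(t,0)$.
\begin{enumerate}
\item[(F1)] If $x_i[\delta]>\bar l_i$, then $x_i[\delta]\le a_i\delta$. If $x_i[\delta]<\bar u_i$, then $x_i[\delta]\ge a_i\delta$.
\item[(F2)] Raising $\bar l_i$ to $x_i[\kappa]$ turns the function $x_i[\delta]$ into $\max(x_i[\delta],x_i[\kappa])=x_i[\max(\delta,\kappa)]$. Lowering $\bar u_i$ to $x_i[\lambda]$ turns it into $x_i[\min(\delta,\lambda)]$.
\item[(F3)] With $\alpha:=\bar l_i/a_i$ and $\beta:=\bar u_i/a_i$, we have
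\[
x_i[\delta]=\bar l_i+a_i(\delta-\alpha)^+-a_i(\delta-\beta)^+
=\bar u_i+a_i(\alpha-\delta)^+-a_i(\beta-\delta)^+.
\]
\end{enumerate}

\section{An initial bound-tightening algorithm for QRAP-NC}
\label{sec_initial}

Algorithm~\ref{alg_box} maintains a \emph{box} $\{x\in\mathbb{R}^n\mid\bar l\le x\le\bar u\}$ and handles the $2n$ inequalities in~(\ref{eq_nested}) one by one. The notation $x_i[\delta]$ always refers to the current bounds, and during iteration $j$ we write
\[
z[\delta]:=\sum_{i\in\N_j}x_i[\delta].
\]
We call the numbers $\kappa^j$ and $\lambda^j$ in the algorithm \emph{thresholds}.

\begin{algorithm}[ht]
\caption{Shrinking the box to a point.}
\label{alg_box}
\begin{algorithmic}[1]
\STATE $\bar l:=l$; $\bar u:=u$
\FOR{$j=1,\ldots,n$}
\STATE $\kappa^j:=-\infty$; $\lambda^j:=\infty$
\STATE \emph{Lower step:} if $\sum_{i\in\N_j}\bar l_i<L_j$, choose $\kappa^j\in\mathbb{R}$ with $z[\kappa^j]=L_j$ and set $\bar l_i:=x_i[\kappa^j]$ for $i\in\N_j$
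\STATE \emph{Upper step:} if $\sum_{i\in\N_j}\bar u_i>U_j$, choose $\lambda^j\in\mathbb{R}$ with $z[\lambda^j]=U_j$ and set $\bar u_i:=x_i[\lambda^j]$ for $i\in\N_j$
\ENDFOR
\RETURN $\bar l$
\end{algorithmic}
\end{algorithm}

The next lemma is the only part of the proof in which the objective function plays a role.

\begin{lemma}
\label{lemma_box}
Let $x^*$ be an optimal solution to QRAP-NC. Each step of Algorithm~\ref{alg_box} can be carried out and preserves the following properties:
\begin{enumerate}
\item[(i)] $l\le\bar l\le x^*\le\bar u\le u$;
\item[(ii)] every point of the box satisfies the inequalities handled so far.
\end{enumerate}
At termination, $\bar l=x^*=\bar u$.
\end{lemma}

\begin{proof}
Both properties hold initially. Consider the lower step of iteration $j$; the upper step is its mirror image under $x\mapsto-x$, $\delta\mapsto-\delta$. If $\sum_{i\in\N_j}\bar l_i\ge L_j$, there is nothing to prove. Otherwise,
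\[
\sum_{i\in\N_j}\bar l_i<L_j\le\sum_{i\in\N_j}x_i^*\le\sum_{i\in\N_j}\bar u_i,
\]
so by continuity there is a $\kappa=\kappa^j$ with $z[\kappa]=L_j$. The step shrinks the box and makes the first $j$ lower bounds sum to $L_j$, which gives~(ii). For~(i), we must show that $x_i^*\ge x_i[\kappa]$ for all $i\in\N_j$.

Suppose that $x_i^*<x_i[\kappa]$ for some $i\in\N_j$. Since the first $j$ entries of $x^*$ sum to at least $z[\kappa]$, there is a $k\in\N_j$ with $x_k^*>x_k[\kappa]$. Before the step we thus have $\bar l_i\le x_i^*<x_i[\kappa]\le\bar u_i$ and $\bar l_k\le x_k[\kappa]<x_k^*\le\bar u_k$, and (F1) yields
\[
\frac{x_i^*}{a_i}<\kappa<\frac{x_k^*}{a_k}.
\]
Transfer a small amount $\varepsilon>0$ from $x_k^*$ to $x_i^*$. The new point is still in the box, so it satisfies the original bounds and, by~(ii), the nested constraints with index below $j$. The prefix sums with index at least $j$ do not change. Hence the new point is feasible. However, the objective changes by $\varepsilon(x_i^*/a_i-x_k^*/a_k)+O(\varepsilon^2)<0$, a contradiction.

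At termination, $\bar l\le x^*\le\bar u$, and by~(ii) each of these three vectors has sum $R$. Thus they are equal.
\end{proof}

As an example, take $n=3$, $a=(1,1,1)$, $L=(3,0,6)$, $U=(4,4,6)$, and the initial box $[0,4]^3$. The thresholds $\kappa^1=3$, $\lambda^2=1$, and $\kappa^3=\lambda^3=2$ give after the three iterations the boxes
\[
[3,4]\times[0,4]\times[0,4],\qquad \{3\}\times[0,1]\times[0,4],\qquad \{(3,1,2)\}.
\]

Two further statements in~\cite{SHG} follow from this argument, although we need neither of them below:
\begin{enumerate}
\item \emph{Monotonicity.} Keep only the first $j$ variables and constraints, and replace the $j$th nested constraint by $\sum_{i\in\N_j}x_i=C$ for a feasible value $C$. By Lemma~\ref{lemma_box} and (F2), the optimal solution is $(x_i[\delta])_{i\in\N_j}$ for some $\delta$, with the functions taken at the start of iteration $j$. These functions are non-decreasing and independent of $C$. Hence the solution is non-decreasing in $C$, which is Lemma~1 of~\cite{SHG}.
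\item \emph{Other objectives.} The output also minimizes $\sum_{i\in\N}a_if(x_i/a_i)$ for every convex $f\colon\mathbb{R}\to\mathbb{R}$, a fact that~\cite{SHG} takes from~\cite{Reduction}. Indeed, a small transfer changes this objective by $\varepsilon$ times the slope of a chord of $f$ to the left of $\kappa$, minus $\varepsilon$ times the slope of a chord to the right of $\kappa$. For strictly convex $f$ this is negative, so the proof applies unchanged. For general $f$, apply this to $f(t)+\eta t^2$ and let $\eta\downarrow0$; the output does not depend on $\eta$.
\end{enumerate}

\section{An $O(n\log n)$ time algorithm for QRAP-NC}
\label{sec_fast}

Updating all bounds explicitly would take quadratic time. Therefore, we compute only the thresholds (Section~\ref{sec_thresholds}) and derive the final box from them (Section~\ref{sec_recover}). Section~\ref{sec_total} combines the two parts.

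\subsection{Computing the thresholds}
\label{sec_thresholds}

By (F2), a lower step turns $z[\delta]$ into $z[\max(\delta,\kappa^j)]$ and an upper step turns it into $z[\min(\delta,\lambda^j)]$. It thus suffices to store $z$. Let $\HH$ be a multiset of pairs $(b,w)$ of real numbers, where we call $b$ the \emph{key} of the pair. We say that $(A,B,\HH)$ \emph{represents} $z$ if
\begin{equation}
z[\delta]=A+\sum_{(b,w)\in\HH}w(\delta-b)^+=B+\sum_{(b,w)\in\HH}w(b-\delta)^+\quad\text{for all }\delta\in\mathbb{R}.
\label{eq_rep}
\end{equation}
In that case, $z$ equals $A$ up to and including the smallest key, and $B$ from the largest key onward. In particular, $A=\sum_{i\in\N_j}\bar l_i$ and $B=\sum_{i\in\N_j}\bar u_i$. Algorithm~\ref{alg_steps} carries out the two steps on this representation, with ties between keys broken arbitrarily.

\begin{algorithm}[ht]
\caption{Procedures \textsc{LowerStep}$(j)$ (left) and \textsc{UpperStep}$(j)$ (right).}
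\label{alg_steps}
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithmic}[1]
\STATE $\kappa^j:=-\infty$; $P:=A$; $Q:=0$
\IF{$A<L_j$}
\WHILE{the pair $(b,w)\in\HH$ with smallest key has $P+Qb<L_j$}
\STATE Remove it; $P:=P-wb$; $Q:=Q+w$
\ENDWHILE
\STATE $\kappa^j:=(L_j-P)/Q$
\STATE Insert $(\kappa^j,Q)$ into $\HH$; $A:=L_j$
\ENDIF
\end{algorithmic}
\end{minipage}\hfill
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithmic}[1]
\STATE $\lambda^j:=\infty$; $P:=B$; $Q:=0$
\IF{$B>U_j$}
\WHILE{the pair $(b,w)\in\HH$ with largest key has $P+Qb>U_j$}
\STATE Remove it; $P:=P+wb$; $Q:=Q-w$
\ENDWHILE
\STATE $\lambda^j:=(U_j-P)/Q$
\STATE Insert $(\lambda^j,-Q)$ into $\HH$; $B:=U_j$
\ENDIF
\end{algorithmic}
\end{minipage}
\end{algorithm}

\begin{lemma}
\label{lemma_sweep}
Suppose that $(A,B,\HH)$ represents $z$ just before a step of Algorithm~\ref{alg_box}. Then the corresponding procedure computes a valid threshold for this step and a representation of $z$ after the step.
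\end{lemma}

\begin{proof}
Replacing $z[\delta]$ by $-z[-\delta]$ and each pair $(b,w)$ by $(-b,-w)$ interchanges the two forms in~(\ref{eq_rep}) and the two procedures. So we consider only the lower step, and we may assume that $A<L_j$. By Lemma~\ref{lemma_box}(i), we have $B\ge L_j$.

The loop adds the linear function $w(\delta-b)$ of each removed pair to $P+Q\delta$. Hence it maintains
\begin{equation}
z[\delta]=P+Q\delta+\sum_{(b,w)\in\HH}w(\delta-b)^+\quad\text{whenever $\delta$ is at least every removed key.}
\label{eq_loop}
\end{equation}
The loop condition therefore reads $z[b]<L_j$. It holds at the smallest key, where $z=A$, and fails at the largest, where $z=B$. So the loop stops with a last removed key $b'$ and a smallest remaining key $b''$ such that $z[b']<L_j\le z[b'']$. On $[b',b'']$ we have $z[\delta]=P+Q\delta$. It follows that $Q>0$, $\kappa^j\in(b',b'']$, and $z[\kappa^j]=L_j$. Moreover, summing over the remaining pairs,
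\[
z[\max(\delta,\kappa^j)]=L_j+Q(\delta-\kappa^j)^++\sum_{(b,w)\in\HH}w(\delta-b)^+.
\]
For $\delta\ge\kappa^j$ this is~(\ref{eq_loop}), and for $\delta<\kappa^j$ both sides equal $L_j$. Thus the first form in~(\ref{eq_rep}) holds for the new $z$, $A$, and $\HH$. Since $(\delta-b)^+-(b-\delta)^+=\delta-b$, the new function $z[\delta]-\sum_{(b,w)\in\HH}w(b-\delta)^+$ is then affine. It equals $B$ for large $\delta$ and hence everywhere, which is the second form.
\end{proof}

\subsection{Recovering the optimal solution}
\label{sec_recover}

The thresholds determine the final box by substitution.

\begin{lemma}
\label{lemma_recover}
Let $\chi^{n+1}:=0$ and $\chi^j:=\max(\min(\chi^{j+1},\lambda^j),\kappa^j)$ for $j=n,\ldots,1$. Then
\[
x_i^*=\min\bigl(\max(a_i\chi^i,l_i),u_i\bigr),\quad i\in\N.
\]
\end{lemma}

\begin{proof}
Put $c_j(\delta):=\max(\min(\delta,\lambda^j),\kappa^j)$. Before iteration $i$, we have $x_i[\delta]=\min(\max(a_i\delta,l_i),u_i)$. By (F2), each iteration $j\ge i$ replaces $x_i[\delta]$ by $x_i[c_j(\delta)]$. So the final value of $x_i[0]$ is the value of the original function at $c_i(c_{i+1}(\cdots c_n(0)\cdots))=\chi^i$. It equals $x_i^*$ because the final bounds are $\bar l_i=\bar u_i=x_i^*$.
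\end{proof}

\subsection{The algorithm and its time complexity}
\label{sec_total}

Algorithm~\ref{alg_fast} contains the complete method.

\begin{algorithm}[ht]
\caption{Solving QRAP-NC with one double-ended priority queue.}
\label{alg_fast}
\begin{algorithmic}[1]
\STATE $A:=0$; $B:=0$; $\HH:=\emptyset$
\FOR{$j=1,\ldots,n$}
\STATE $A:=A+l_j$; $B:=B+u_j$; insert $(l_j/a_j,\,a_j)$ and $(u_j/a_j,\,-a_j)$ into $\HH$
\STATE \textsc{LowerStep}$(j)$; \textsc{UpperStep}$(j)$
\ENDFOR
\STATE $\chi:=0$
\FOR{$j=n,\ldots,1$}
\STATE $\chi:=\max(\min(\chi,\lambda^j),\kappa^j)$; $x_j:=\min(\max(a_j\chi,l_j),u_j)$
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm_main}
Algorithm~\ref{alg_fast} returns the optimal solution to every feasible instance of QRAP-NC. Iteration $j$ of its forward pass reads only the parameters with index $j$. The algorithm performs $O(n)$ elementary operations and $O(n)$ operations on one double-ended priority queue with at most $4n$ elements. With a min-max heap, it runs in $O(n\log n)$ worst-case time and $O(n)$ space.
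\end{theorem}

\begin{proof}
Initially, $(A,B,\HH)$ represents the empty sum. When iteration $j$ starts, variable $j$ still has its original bounds, so by (F3) Line~3 adds $x_j[\delta]$ to the represented function. By Lemma~\ref{lemma_sweep} and induction, the forward pass computes the thresholds of a run of Algorithm~\ref{alg_box}. By Lemma~\ref{lemma_recover}, the output is $x^*$.

Iteration $j$ reads only $a_j,l_j,u_j,L_j,U_j$ and inserts at most four pairs. Each pass through a while-loop removes a pair, so there are at most $4n$ such passes in total. The stated bounds follow.
\end{proof}

\section{Comparison with existing proofs}
\label{sec_compare}

Table~\ref{tab_compare} matches the proof in~\cite{SHG} with the one above. There are two main savings. First, the monotonicity theorem of~\cite{VGJ,SHG} compares two optimal solutions in the presence of all nested constraints. Its proof has to select a special pair of indices and control the multipliers of all constraints between them. In Lemma~\ref{lemma_box}, these constraints are already redundant, so any pair will do. Second, we follow the whole function $x_i[\delta]$ instead of its individual breakpoints. The single identity (F2) then gives both the update of $z$ and the backward recursion, and we never have to decide which constraints are tight.

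\begin{table}[ht]
\centering
\begin{tabular}{p{0.2\textwidth}p{0.44\textwidth}p{0.25\textwidth}}
\toprule
Task & In \cite{SHG} & In this article\\
\midrule
Replacing constraints by bounds & Lemmas 1--3 and Appendix A.1: KKT conditions and monotonicity & Lemma~\ref{lemma_box}: one transfer\\[2pt]
Computing the thresholds & Sections 4.2 and 4.4.1: four types of breakpoints, with corner cases & Lemma~\ref{lemma_sweep}: one loop invariant\\[2pt]
Recovering the solution & Lemmas 4--5 and Appendices A.2--A.3: analysis of the tight constraints & Lemma~\ref{lemma_recover}: substitution\\[2pt]
Counting operations & Lemma 6 & The same count\\
\bottomrule
\end{tabular}
\caption{Corresponding parts of the two proofs.}
\label{tab_compare}
\end{table}

The shortest alternative that we know of passes through~\cite{KPR}. The Lagrangian dual of QRAP-NC is
\[
\min_{\chi\in\mathbb{R}^n}\ \sum_{j\in\N}h_j(\chi^j)+\sum_{j\in\N}\max\bigl(L_j(\chi^{j+1}-\chi^j),\,U_j(\chi^{j+1}-\chi^j)\bigr),
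\]
where $\chi^{n+1}=0$ and $h_j(\delta):=\max_{l_j\le t\le u_j}(\delta t-t^2/(2a_j))$. On this problem, the message-passing algorithm of~\cite[Section~4]{KPR} does essentially the same computation as Algorithm~\ref{alg_fast}. A proof of the $O(n\log n)$ bound along this route has four parts:
\begin{enumerate}
\item strong duality, including attainment of the dual optimum and recovery of the primal solution;
\item correctness of dynamic programming with functions as messages, including its backward pass;
\item a description of the subgradients and minimizers of the infimal convolutions in this recursion;
\item the priority queue implementation.
\end{enumerate}
The last part corresponds to Lemma~\ref{lemma_sweep}, for which we claim no new idea. The first three are replaced by the transfer in Lemma~\ref{lemma_box} and the substitution in Lemma~\ref{lemma_recover}. They could also be replaced by checking Lagrangian sufficient conditions of the kind used for storage problems in~\cite{Cruise}. One then still has to show that the thresholds exist, that the output is feasible, that it satisfies complementary slackness, and that this implies optimality. In our proof, the existence of the thresholds and the feasibility and optimality of the output all follow from the fact that the box contains $x^*$.

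\section{Conclusions}
\label{sec_concl}

We gave an elementary proof that QRAP-NC can be solved sequentially in $O(n\log n)$ time with one double-ended priority queue. The proof covers all feasible instances without preprocessing, including those with $L_j=U_j$, with $l_i=u_i$, or with coinciding breakpoints. The monotonicity property on which the original proof is built comes out as a consequence.

Nestedness entered Lemma~\ref{lemma_box} in only one way: a constraint that contains exactly one of the two variables in the transfer has been handled before. The same is true for any laminar family of sets handled in order of increasing size, so the tightening procedure and its proof carry over to lower and upper constraints on such a family.

\end{document}
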